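\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb,a4wide}

\newtheorem{theorem}{Theorem}[section]

\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1.}}

\begin{document}

\title{Improved lower and upper bounds \\ for online minimum peak appointment scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We improve the bounds on the asymptotic competitive ratio for online minimum peak appointment scheduling. Items of sizes at most $1$ arrive one at a time, each must immediately receive a subinterval of $[0,1)$ whose length is its size, and the cost is the largest number of intervals sharing a point. Balogh, D\'osa, Epstein, and Je\.z proved lower bounds of $1.25$ for deterministic algorithms and $1.2691$ for randomized ones. Hesse, Jansen, van Stee, and Wambsganz recently raised these to $\frac43$ and $1.315072$. We prove lower bounds of $1.36$ and $1.3302$, respectively. We also give a randomized algorithm whose asymptotic competitive ratio against an oblivious adversary is at most $\frac{17}{12}\approx1.4167$, where the previous bound was $\frac{16}{11}\approx1.4545$. None of the proofs needs a computer.
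\end{abstract}
\noindent{\bf keywords: Appointment scheduling, bin packing, online algorithms, competitive ratio}

\section{Introduction}

We study a relaxation of online bin packing in which the algorithm commits to the position of an item inside a bin, while the choice of the bin is postponed until the input ends. A clinic, for instance, must tell a patient when to come, but it may pick the room later. Our goal is to narrow down how much this freedom is worth.

For an input $I$, let $\ALG(I)$ be the cost of an online algorithm, and let $\OPT(I)$ be the optimal offline cost. If the algorithm is randomized, $\ALG(I)$ is its expected cost, and the adversary is oblivious, that is, $I$ does not depend on the random choices. The asymptotic competitive ratio is $\lim_{M\to\infty}\sup\{\ALG(I)/\OPT(I):\OPT(I)\geq M\}$.

In \emph{minimum peak appointment scheduling} (MPAS), an arriving item of size $s\in(0,1]$ is irrevocably assigned an interval $[p,p+s)\subseteq[0,1)$ before the next item is seen. The cost is the maximum, over all points, of the number of intervals containing the point. Interval graphs are perfect, so $\OPT(I)$ is the minimum number of unit bins into which $I$ can be packed.

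The problem is due to Escribe, Hu, and Levi~\cite{EHL}, whose randomized algorithm has asymptotic competitive ratio at most $1.5$. Smedira and Shmoys~\cite{SS} obtained $\frac{16}{11}$, also with randomization, together with a lower bound of $1.2$. For deterministic algorithms, the ratio $1.5+\varepsilon$ was achieved by Bruchhold et al.~\cite{BEMRV}, and $1.5$ by Hesse, Jansen, van Stee, and Wambsganz~\cite{HJSW}. The last two papers deal with online demand strip packing, of which MPAS is the case of unit demands.

Our starting point is the work of Balogh, D\'osa, Epstein, and Je\.z~\cite{BDEJ}. They gave an adaptive construction showing a lower bound of $1.25$ for deterministic algorithms, and then a lower bound of $1.2691534$ that holds for randomized algorithms too. (They also studied removable multiple knapsack, which is not considered here.) The best lower bounds known to us are those of Hesse et al.~\cite{HJSW}: $\frac43$ for deterministic algorithms, and $1.315072$ for randomized algorithms. The second of these rests on a certificate verified by computer.

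\subsection{Our results}
We prove the following bounds on the asymptotic competitive ratio for MPAS:
\begin{itemize}
\item A lower bound of $1.36$ for deterministic algorithms (Theorem~\ref{det}), where the previous bound was $\frac43$~\cite{HJSW}.
\item A lower bound of $1.3302$ for randomized algorithms (Theorem~\ref{rand}), where the previous bounds were $1.2691534$~\cite{BDEJ} and $1.315072$~\cite{HJSW}.
\item An upper bound of $\frac{17}{12}$ for randomized algorithms against an oblivious adversary (Theorem~\ref{upper}), where the previous bound was $\frac{16}{11}$~\cite{SS}.
\end{itemize}
The bounds do not meet, but the gap for randomized algorithms shrinks from about $0.139$ to less than $0.087$. Both lower bounds carry over to online demand strip packing with demands at most $1$.

\subsection{Markers and nested batches in designing hard instances}\label{tools}

Our inputs consist of batches of increasing item sizes. We say that an item \emph{covers} a point if the point is interior to its interval. We select finitely many points, called \emph{markers}, so that every item covers one, and we bound the number of items covering each marker by either stopping the input or appending long items.

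Testing a schedule by long items goes back to~\cite{SS,BDEJ}. Adaptive markers, and the summation of load inequalities over inputs with common batches, are used by Hesse et al.~\cite{HJSW}. Their deterministic construction has sizes near $\frac1{16},\frac18,\frac14$ in the proportion $1:2:2$, and these three batches reappear in our randomized construction. We precede them by three batches of smaller items, which fill space that the offline solutions would otherwise waste, and we add one side branch. Our deterministic construction ends with sizes near $\frac15$. It uses a form of adaptive item sizing~\cite{BBDEL1,BBDEL2,BDEJ} in which the deficit of one item outweighs the excess of many later ones.

Both proofs rely on the following three facts. Suppose that an algorithm has asymptotic competitive ratio below $R$, and put $r=R-1$. All sizes in our constructions exceed $\frac1{128}$, so an input with bounded optimal cost has a bounded number of items. Hence $\ALG\leq R\cdot\OPT+O(1)$ on all our inputs. Fix an input $P$ and a number $0<x\leq\frac12$, choose one of the points $x$ and $1-x$, and let $y$ be the (expected) number of items of $P$ covering it. First,
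\begin{equation}\label{stop}
y\leq RM+O(1)\quad\mbox{if $P$ can be packed into $M$ bins.}
\end{equation}
Second,
\begin{equation}\label{long}
y\leq rM+O(1)\quad\mbox{if all but $O(1)$ items of $P$ form $M$ sets, each of total size below $x$.}
\end{equation}
To see this, append $M$ items of a size so slightly above $1-x$ that each fits into a bin with one of the sets. The optimal cost is at most $M+O(1)$. Every new item covers both $x$ and $1-x$ wherever it is placed, so the algorithm pays at least $y+M$.

The third fact is the standard packing of divisible sizes~\cite{CGJ}. Each item of a batch will have an integer \emph{nominal size}, and within one input each nominal size will divide the next larger one. The nominal size of a set is the sum over its items. Let $W(u)$ be the total nominal size of the items of nominal size at least $u$. If the integer $c$ is at least the largest nominal size, then the items can be split into
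\begin{equation}\label{div}
M=\left\lceil\max_u\frac{W(u)}{u\lfloor c/u\rfloor}\right\rceil
\end{equation}
sets of nominal size at most $c$, where $u$ ranges over the nominal sizes present. Indeed, insert the items from largest to smallest. If an item of nominal size $u$ fits nowhere, then every set already has nominal size exactly $u\lfloor c/u\rfloor$. This gives $W(u)>Mu\lfloor c/u\rfloor$, contrary to the choice of $M$.

\section{Lower bounds for minimum peak appointment scheduling}

Throughout this section $N$ is a large integer, and terms written as $O(1)$ do not depend on it.

\subsection{Deterministic online algorithms for MPAS}

We begin with the adaptive construction. Its markers depend on a parameter $\theta$, which is fixed only after all batches have been placed.

\begin{theorem}\label{det}
Every deterministic online algorithm for MPAS has asymptotic competitive ratio at least $1.36$.
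\end{theorem}
\begin{proof}
Assume that some algorithm has ratio below $R=1.36$, and let $r=0.36$. We release four batches, of nominal sizes $1,2,4,8$ in this order, with $2N$, $11N$, $17N$, and $41N$ items. Let $P_u$ be the input up to the end of the batch of nominal size $u$. The nominal sizes of $P_1,P_2,P_4,P_8$ are $2N$, $24N$, $92N$, and $420N$.

For $\theta\in(\frac1{40},\frac1{39})$ define
$$x_j=j\theta\quad\mbox{and}\quad x_{40-j}=1-j\theta\quad\mbox{for } 0\leq j\leq19,\qquad x_{20}=\frac12 \ .$$
For $u\in\{1,2,4,8\}$, the \emph{$u$-markers} are the points $x_j$ with $0<j<40$ and $u\mid j$. They cut $[0,1]$ into gaps. Since $\theta>\frac1{40}$, a gap that contains or touches $\frac12$ is shorter than $u\theta$. Every other gap has length exactly $u\theta$.

\step{Choosing the sizes}
We maintain a non-empty open interval $\Theta$ of candidates for $\theta$, initially $(\frac1{40},\frac1{39})$. To release an item of nominal size $u$, we pick a rational $\sigma\in\Theta$ and give the item the size $u\sigma$.

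If the algorithm starts the item at $0$ or ends it at $1$, we call it \emph{largish} and replace $\Theta$ by its part below $\sigma$. For every remaining $\theta$, the item covers $x_u$ or $x_{40-u}$.

Otherwise we call the item \emph{smallish}. We claim that it covers a $u$-marker for every $\theta$ slightly above $\sigma$. If it covers one for $\theta=\sigma$, this follows by continuity. If it does not, then for $\theta=\sigma$ it coincides with a gap of length $u\sigma$. This gap lies on one side of $\frac12$ and touches neither $0$ nor $1$. Its endpoint farther from $\frac12$ is therefore a $u$-marker, and this marker moves into the item when $\theta$ grows. So the claim holds, and we replace $\Theta$ by $(\sigma+20\delta,\sigma+21\delta)$, where $\delta>0$ is so small that this interval lies in $\Theta$ and the item covers a $u$-marker for all $\theta$ in it.

After the last item we fix any $\theta\in\Theta$. Now every item of nominal size $u$ covers a $u$-marker. The algorithm is deterministic, so it places a prefix of $P_8$ in the same way whatever follows, and we may apply \eqref{stop} and \eqref{long} to any prefix.

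A set of nominal size at most $39$ fits into a bin, and a set of nominal size at most $19$ has total size below $\frac12$. Call a set \emph{good} if its earliest item is smallish. Then
\begin{equation}\label{good}
\mbox{a good set of nominal size $j\leq19$ has total size below $j\theta=x_j$.}
\end{equation}
Indeed, let $u$ and $\delta$ belong to the earliest item. Its size is below $u\theta-20\delta$, while a later item of nominal size $u'$ has size below $u'(\theta+\delta)$.

\step{Forming good sets}
Say that $P_u$ is \emph{groupable} if, for every integer $k\geq2$ with $ku\leq19$, all but $O(1)$ of its items can be partitioned into good sets of nominal size $ku$.

Suppose that $u=1$ or that $P_{u/2}$ is groupable. We define a list $\Lambda_u$ of \emph{blocks}, each of nominal size $u$, sorted by their earliest items. It starts with the good sets of nominal size $u$ formed from $P_{u/2}$ (none if $u=1$), and continues with the items of nominal size $u$ as singletons. A block that is not good is \emph{bad}. Thus the bad blocks are the largish items of nominal size $u$. We show that $P_u$ is groupable provided that
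\begin{equation}\label{half}
\mbox{for every $h$, at most $h/2+O(1)$ of the first $h$ blocks of $\Lambda_u$ are bad.}
\end{equation}
By \eqref{half}, there is an integer $c=O(1)$ such that the bad blocks outnumber the good ones by at most $c$ in every prefix. Let $T$ be the length of the list, and call the first $\lfloor T/k\rfloor-c$ good blocks \emph{leaders}. They exist, as at least $(T-c)/2$ blocks are good. Skip the first $c$ non-leaders, give the next $k-1$ to the first leader, the next $k-1$ to the second leader, and so on. The non-leaders before the $i$-th leader are all bad, so there are at most $c+i-1$ of them. Hence each leader precedes the blocks it receives, and forms a good set with them. At most $k(c+1)$ blocks are left over, as required.

\step{The first three batches}
We verify \eqref{half} for $u=1,2,4$ in turn. If the first $h$ blocks include a bad one, they make up a prefix of the input, except for $O(1)$ items. Nine blocks fit into a bin, so the algorithm pays at most $Rh/9+O(1)$ on this prefix. The items starting at $0$ share a point, and so do those ending at $1$. There are thus at most $2Rh/9+O(1)$ bad blocks, and $2R/9<\frac12$. Consequently, $P_1$, $P_2$, and $P_4$ are groupable.

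Let $y_j(u)$ be the number of items of $P_u$ covering $x_j$. For $j$ not divisible by $8$, let $u_j$ be the largest power of $2$ dividing $j$. Each entry in the last column below, multiplied by $N$, bounds both $y_j(u_j)$ and $y_{40-j}(u_j)$ up to $O(1)$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|l|l}
$j$ & $u_j$ & reason & bound\\ \hline
$1,3,5,7,9$ & $1$ & \eqref{stop}, and \eqref{div} with $c=39$ & $R\cdot2/39$\\
$2,6,10$ & $2$ & \eqref{stop}, and \eqref{div} with $c=39$ & $R\cdot24/39$\\
$4$ & $4$ & \eqref{stop}, and \eqref{div} with $c=39$ & $R\cdot90/38$\\
$11,13,15,17,19$ & $1$ & \eqref{long}, \eqref{good}, $P_1$ is groupable & $r\cdot2/j$\\
$14,18$ & $2$ & \eqref{long}, \eqref{good}, $P_2$ is groupable & $r\cdot24/j$\\
$12$ & $4$ & \eqref{long}, \eqref{good}, $P_4$ is groupable & $r\cdot92/12$\\
$20$ & $4$ & \eqref{long}, and \eqref{div} with $c=19$ & $r\cdot90/18$
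\end{tabular}
\end{center}
Counting $j=20$ once and every other listed index twice, we get
\begin{equation}\label{K}
\sum_{0<j<40,\ 8\nmid j}y_j(u_j)\leq(8.942R+27.813r)N+O(1)\leq22.174N+O(1) \ .
\end{equation}
Moreover, grouping $P_4$ into good sets of nominal size $16$ gives
$$y_{16}(4)+y_{24}(4)\leq2r\cdot\frac{92}{16}N+O(1)=4.14N+O(1) \ .$$
Each of the $30N$ items of $P_4$ is counted in \eqref{K} or covers an $8$-marker. Therefore
\begin{equation}\label{F}
y_8(4)+y_{32}(4)\geq(30-22.174-4.14)N-O(1)=3.686N-O(1) \ .
\end{equation}

\step{The last batch}
Consider the moment when $tN$ items of nominal size $8$ have arrived, where $0\leq t\leq41$. By \eqref{div}, the optimal cost is at most
$$N\cdot\max\left\{\frac{8t}{32},\ \frac{8t+68}{36},\ \frac{8t+90}{38},\ \frac{8t+92}{39}\right\}+1=\frac{8t+90}{38}N+1 \ .$$
Every largish item of the last batch covers $x_8$ or $x_{32}$. By \eqref{stop} for these two markers and by \eqref{F}, the number of such items so far is at most
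$$\left(2.72\cdot\frac{8t+90}{38}-3.686\right)N+O(1)\leq\frac{t+11.5}{2}N+O(1) \ .$$
The last inequality is linear in $t$. For $t=0$ the two coefficients of $N$ are about $2.76$ and $5.75$, and for $t=41$ they are $26.234$ and $26.25$. The corresponding prefix of $\Lambda_8$ has $(t+\frac{92}{8})N-O(1)$ blocks, so \eqref{half} holds and $P_8$ is groupable.

We now apply \eqref{stop} to $x_8$ and $x_{32}$, with the above packing for $t=41$, and we apply \eqref{long} to $x_{16}$ and $x_{24}$, with good sets of nominal size $16$. This yields
$$y_8(8)+y_{32}(8)+y_{16}(8)+y_{24}(8)\leq\left(2R\cdot11+2r\cdot\frac{420}{16}\right)N+O(1)=48.82N+O(1) \ .$$
Each of the $71N$ items is counted here or in \eqref{K}. Hence $71N\leq70.994N+O(1)$, which is false for large $N$.
\end{proof}

\subsection{Randomized online algorithms for MPAS}

Against a randomized algorithm the sizes cannot depend on the placements, and good sets are not available. Every offline bin then loses at least one nominal unit, so we make the unit smaller.

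\begin{theorem}\label{rand}
Every randomized online algorithm for MPAS has asymptotic competitive ratio at least $1.3302$, even against an oblivious adversary.
\end{theorem}
\begin{proof}
Assume that some algorithm has ratio below $R=1.3302$, and let $r=0.3302$. An item of nominal size $u$ now has size $\frac u{128}+\frac1{128^2}$. For $j\leq128$, a set of nominal size at most $j-1$ thus has total size below $\frac j{128}$. There are seven batches:
\begin{center}
\begin{tabular}{l|cccccc|c}
nominal size & $1$&$2$&$4$&$8$&$16$&$32$&$28$\\ \hline
number of items & $5N$&$18N$&$46N$&$53N$&$106N$&$106N$&$10N$
\end{tabular}
\end{center}
For $u\in\{1,2,4,8,16,32\}$, the input $P_u$ consists of the batches of nominal sizes $1,2,4,\ldots,u$, in this order. The side branch $P_{28}$ is $P_4$ followed by the batch of nominal size $28$.

The markers are $x_j=\frac j{128}$ for $0<j<128$, and we associate an input $P_{u_j}$ with each of them. For $j\in\{28,52,76,100\}$ let $u_j=28$. For any other $j$, let $u_j$ be the largest of $1,2,4,8,16,32$ that divides $j$. Note that $u_j=u_{128-j}$. Let $y_j$ be the expected number of items of $P_{u_j}$ covering $x_j$.

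An item whose nominal size $u$ is a power of $2$ is longer than $\frac u{128}$, so it covers a marker $x_j$ with $u\mid j$, and its batch belongs to $P_{u_j}$. An item of nominal size $28$ covers one of $x_{28},x_{52},x_{76},x_{100}$, since these leave no gap longer than $\frac{28}{128}$. A batch is preceded by the same items in all inputs containing it, so its placement has the same distribution in all of them. Summing over the seven batches, we obtain
\begin{equation}\label{sum}
\sum_{j=1}^{127}y_j\geq344N \ .
\end{equation}

Next, we bound each $y_j$. For $j\leq32$ we split $P_{u_j}$ by \eqref{div} with $c=127$ and use \eqref{stop}. For $32<j\leq64$ we split it with $c=j-1$ and use \eqref{long}. The same bounds apply to $y_{128-j}$. Write the maximum in \eqref{div} as $m_jN$. The table lists the numerators $W(u)/N$, from the largest nominal size to the smallest, and the resulting values of $m_j$.
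\begin{center}
\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{c|l|l|c|l|c}
$u_j$ & $W(u)/N$ & $j\leq32$ & $m_j$ & $32<j\leq64$ & $m_j$\\ \hline
$1$ & $5$ & $1,3,\ldots,31$ & $\frac5{127}$ & $33,35,\ldots,63$ & $\frac5{j-1}$\\
$2$ & $36,41$ & $2,6,\ldots,30$ & $\frac{41}{127}$ & $34,38,\ldots,62$ & $\frac{41}{j-1}$\\
$4$ & $184,220,225$ & $4,12,20$ & $\frac{225}{127}$ & $36,44,60$ & $\frac{220}{34},\frac{220}{42},\frac{225}{59}$\\
$8$ & $424,608,644,649$ & $8,24$ & $\frac{644}{126}$ & $40,56$ & $\frac{644}{38},\frac{644}{54}$\\
$16$ & $1696,2120,2304,2340,2345$ & $16$ & $\frac{2304}{124}$ & $48$ & $53$\\
$32$ & $3392,5088,5512,5696,5732,5737$ & $32$ & $\frac{5696}{124}$ & $64$ & $106$\\
$28$ & $280,464,500,505$ & $28$ & $\frac{505}{127}$ & $52$ & $10$
\end{tabular}
\end{center}
For example, for $j=52$ we have $c=51$ and $m_{52}=\max\{\frac{280}{28},\frac{464}{48},\frac{500}{50},\frac{505}{51}\}=10$.

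Counting $j=64$ once and every other index twice, we get $\sum_jy_j\leq(RA+rB)N+O(1)$, where
$$A=2\left(\frac{16\cdot5+8\cdot41+3\cdot225+505}{127}+\frac{2\cdot644}{126}+\frac{2304+5696}{124}\right)<174.485$$
and
\begin{align*}
B=106+2\Bigg(&\sum_{i=16}^{31}\frac5{2i}+\sum_{i=8}^{15}\frac{41}{4i+1}\\
&+\frac{220}{34}+\frac{220}{42}+\frac{225}{59}+\frac{644}{38}+\frac{644}{54}+53+10\Bigg)<338.87 \ .
\end{align*}
Here the two sums are below $1.773$ and $7.264$, and the seven terms after them add up to less than $107.396$. It follows that $RA+rB<343.995$, which contradicts \eqref{sum} for large $N$. All inputs that we used, including the appended long items, are independent of the random choices of the algorithm.
\end{proof}

\section{An upper bound for randomized algorithms for MPAS}

In this section we turn to algorithms. As in~\cite{EHL,SS}, items are aligned with a randomly chosen end of the day, and short items are biased away from its middle. As in the randomized algorithm of~\cite{HJSW}, all but the shortest items are placed independently, by a distribution that depends on the size, and the expected load is bounded for each offline bin separately. The improvement comes from the choice of the distributions. In particular, an item of size just above $\frac13$ is sometimes placed in the middle of the day.

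\begin{theorem}\label{upper}
There is a randomized online algorithm for MPAS whose expected cost on every fixed input with $\OPT\geq2$ is at most $\frac{17}{12}\OPT+O(\sqrt{\OPT\log\OPT})$.
\end{theorem}
\begin{proof}
Let $R=\frac{17}{12}$ and $r=\frac5{12}$. For $0\leq x\leq\frac12$ define
$$g(x)=g(1-x)=\min\left\{R,\ \frac52-4x\right\} \ .$$
On $[0,\frac12]$ this function is non-increasing, its only breakpoint is $\frac{13}{48}$, and it satisfies $g(x)\geq\frac12$ and $xg(x)\leq\frac{25}{64}<r$.

\step{The algorithm}
Items of size at most $\frac1{104}$ are \emph{tiny}. Cut $[0,1)$ into eight cells of length $\frac18$. A \emph{round} is a list of $104$ copies of cells, in which the cells, from left to right, appear $17,17,12,6,6,12,17,17$ times. Tiny items are placed consecutively in the current copy. When an item does not fit, we move to the next copy, starting a new round if needed. A finished round holds a total size above $104(\frac18-\frac1{104})=12$. A round puts at most $12g(x)\leq17$ items on a point $x$. So if the tiny items have total size $V$, at most $g(x)V+17$ of them contain $x$.

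Every other item is placed independently at random. If its size is $s$, then each of the intervals
$$[(j-1)s,\ js)\qquad\mbox{and}\qquad[1-js,\ 1-(j-1)s)$$
is chosen with probability $q_j$, where $\sum_jq_j=\frac12$. Probabilities that we do not specify are zero. For $s>\frac16$ we use the following values.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c|c}
size & $q_1$ & $q_2$ & $q_3$\\ \hline
$\frac16<s\leq\frac15$ & $Rs$ & $\frac12-\frac53s$ & $\frac14s$\\
$\frac15<s\leq\frac13$ & $\min\{Rs,r\}$ & $\frac12-q_1$ & $0$\\
$\frac13<s\leq1$ & $\min\{Rs,\frac12\}$ & $\frac12-q_1$ & $0$
\end{tabular}
\end{center}
In the last row $q_2>0$ only for $s<\frac6{17}$, so all intervals in use lie in $[0,1)$.

For $\frac1{104}<s\leq\frac16$, let $m=\lfloor\frac1{2s}\rfloor$. Let $\chi=1$ if $(2m+1)s\leq1$, and $\chi=0$ otherwise. We put
$$S=2s\sum_{j=1}^mg(js)+\frac{\chi s}2 \ ,\qquad q_j=\frac{s\,g(js)}S\quad(1\leq j\leq m),\qquad q_{m+1}=\frac{\chi s}{4S} \ .$$
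We claim that $S\geq1$. Let $z=\frac12-ms\in[0,s)$, so that $\chi=1$ exactly when $z\geq\frac s2$. We have $g(ms)=\frac12+4z$ and $\int_0^{ms}g=\frac{695}{1152}-\frac z2-2z^2$. The trapezoidal rule with step $s$ is exact for this integral except on the step containing the breakpoint, where it loses at most $\frac{s^2}2$. Therefore
\begin{align*}
S&\geq2\int_0^{ms}g-s^2-s\bigl(g(0)-g(ms)\bigr)+\frac{\chi s}2\\
&=\frac{695}{576}-\frac{11}{12}s-s^2+4z(s-z)-\left(z-\frac{\chi s}2\right)\ \geq\ \frac{695}{576}-\frac{17}{12}s-s^2 \ ,
\end{align*}
and this exceeds $1$ for $s\leq\frac18$. For $\frac18<s\leq\frac16$ we have $m=3$, and $\chi=1$ exactly when $s\leq\frac17$. The function $2s(g(s)+g(2s)+g(3s))$ is concave on $[\frac18,\frac16]$, and its values at $\frac18,\frac17,\frac16$ are $\frac{23}{24},\frac{299}{294},\frac{37}{36}$. Since $\frac{23}{24}+\frac1{16}>1$, concavity on each of the two subintervals proves the claim.

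\step{Weights}
Fix the input, and call a point \emph{generic} if it differs from $0$ and $\frac12$ and is not an endpoint of a possible interval of a non-tiny item. The intervals are half-open, so the peak is always attained at a generic point. Fix a generic $x$. The \emph{weight} $w$ of a non-tiny item is the probability that it covers $x$, and the weight of a tiny item of size $s$ is $g(x)s$. Our goal is to show that
\begin{equation}\label{bin}
\mbox{every set of items of total size at most $1$ has weight at most $R$.}
\end{equation}
By symmetry we assume $x<\frac12$. The definitions give the following bounds.
\begin{itemize}
\item[(a)] Let $s\leq\frac16$. Then $w\leq g(x)s$. For a non-tiny item, this is because $w=q_j\leq sg(js)$ if $(j-1)s<x<js$ with $j\leq m$, and $w\leq2q_{m+1}\leq\frac s2$ if $x>ms$.
\item[(b)] Let $\frac16<s\leq\frac15$. If $x<s$ then $w=Rs$. If $s<x<2s$ then $w=\frac12-\frac53s\leq\frac43s$. If $x>2s$ then $w\leq\frac s2$.
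\item[(c)] Let $\frac15<s\leq\frac13$. If $x<s$ then $w=\min\{Rs,r\}$. If $s<x<1-2s$ then $w\leq q_2\leq\frac{13}{60}$, and in fact $w=0$ if $x>2s$. If $x>1-2s$ then $s>\frac14$ and $w=2q_2\leq\frac7{24}$. In particular, $w\leq\frac43s$ whenever $x>s$.
\item[(d)] Let $s>\frac13$. If $x>s$ then $w\leq2q_2\leq\frac1{18}$. If $x>1-s$ then $w=1$. In the remaining cases, $w=q_1$ if $x<1-2s$, and $w=\frac12$ if $x>1-2s$.
\end{itemize}
Call an item \emph{heavy} if $w>Rs$. Statement \eqref{bin} is clear for a set without heavy items. By (a)--(d), a heavy item has size above $\frac13$, and it satisfies either
$$w=1\ \mbox{ and }\ 1-x<s<\frac{12}{17} \ ,\qquad\mbox{or}\qquad w=\frac12\ \mbox{ and }\ \frac{1-x}2<s<\frac6{17} \ .$$
Both options imply $x>\frac5{17}$, which we assume from now on. In particular, $g(x)=\frac52-4x$.

\step{Sets of total size below $x$}
We first show that such a set has weight at most $r$. If all its items satisfy $w\leq g(x)s$, this follows from $xg(x)<r$. By (a)--(d), an item with $s<x$ and $w>g(x)s$ has $\frac16<s\leq\frac13$ and $s>\frac x2$. The set contains at most one such item, and then its weight is at most $w+\varphi(x)$, where
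$$\varphi(x)=\left(\frac52-4x\right)(x-s) \ .$$
The parabola $\varphi$ has its maximum, $(\frac58-s)^2$, at $x^*=\frac5{16}+\frac s2$. There are three cases.

If $s\leq\frac15$, then $x<2s<x^*$, and the weight is at most
$$\frac12-\frac53s+\varphi(2s)=\frac12+\frac56s-8s^2 \ .$$
This expression equals $r$ at $s=\frac16$ and decreases for larger $s$.

If $\frac14<s<\frac{11}{40}$ and $x>1-2s$, then $x>1-2s>x^*$, and the weight is at most
$$1-\frac{17}6s+\varphi(1-2s)=-\frac12+\frac{29}3s-24s^2 \ .$$
This expression equals $r$ at $s=\frac14$ and decreases for larger $s$.

Otherwise $s>\frac15$, and either $x<1-2s$ or $s\geq\frac{11}{40}$. By (c), $w\leq\max\{\frac{13}{60},1-2R\cdot\frac{11}{40}\}=\frac{53}{240}$. The weight is then at most $\frac{53}{240}+(\frac{17}{40})^2<r$.

\step{Sets of total size at most $1$}
Consider such a set containing a heavy item. If some item has weight $1$, the others have total size below $x$, and the weight of the set is at most $1+r=R$. So assume that there is no such item. Then all weights are at most $\frac12$, and the heavy item has a size $s>\max\{\frac13,\frac{1-x}2\}$.

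Let $D=\max\{\frac rx,\frac43\}$, and note that $D\leq R$. By (a)--(c), the weight of an item of size at most $\frac13$ is at most $D$ times its size. If all the other items of the set are of this kind, its weight is at most
$$\frac12+D(1-s)\leq\frac12+\max\left\{\frac{r(1+x)}{2x},\ \frac89\right\}\leq\frac12+\frac{11}{12}=R \ .$$
Otherwise, exactly one other item has a size $s'>\frac13$. If $s+s'>1-x$, the weight of the set is at most $\frac12+\frac12+r=R$. If $s+s'\leq1-x$, then $x<\frac13$ and $s'<\frac{1-x}2$, so the second item is not heavy. The weight of the set is then at most
$$\frac12+Rs'+D(1-s-s')\leq\frac12+R(1-x-s)+Dx\leq\frac12+\frac{R(1-x)}2+\max\left\{r,\ \frac43x\right\} \ .$$
If the maximum is $r$, this is at most $R$ because $R(1-x)<1$. If it is $\frac43x$, the expression increases with $x$ and equals $R$ at $x=\frac13$. This proves \eqref{bin}.

\step{The expected peak}
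Let $Z(x)$ be the number of non-tiny items covering $x$. Summing \eqref{bin} over the bins of an optimal packing gives $g(x)V+\mathbb{E}Z(x)\leq R\cdot\OPT$ for every generic $x$. The peak is therefore at most
$$R\cdot\OPT+17+\max_{x\ \mathrm{generic}}\bigl(Z(x)-\mathbb{E}Z(x)\bigr) \ .$$
There are $n\leq104\cdot\OPT$ non-tiny items, each with at most $104$ possible intervals. Hence the maximum is taken over at most $208n+1$ distinct random variables. Each $Z(x)$ is a sum of $n$ independent indicators, so Hoeffding's lemma~\cite{H} gives $\mathbb{E}\,e^{\lambda(Z(x)-\mathbb{E}Z(x))}\leq e^{\lambda^2n/8}$ for all $\lambda>0$. By Jensen's inequality, the expected maximum is at most
$$\inf_{\lambda>0}\left(\frac{\ln(208n+1)}\lambda+\frac{\lambda n}8\right)=\sqrt{\frac n2\ln(208n+1)}=O\left(\sqrt{\OPT\log\OPT}\right) \ ,$$
and the theorem follows.
\end{proof}

\end{document}
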